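\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\GS}{\mathrm{G}_{\mathrm{S}}}
\newcommand{\GE}{\mathrm{G}_{\mathrm{EP}}}
\newcommand{\eps}{\varepsilon}

\title{The Global Minimum of the Moment-Constrained Gibbs Free Energy for Non-linear Observation Models with Invariant Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Expectation propagation (EP) and its self-averaging form S-AMP look for stationary points of a Gibbs free energy under moment constraints. We study its global minimum in the large system limit. The matrix is invariant from left and right with bounded spectrum, the data follow the model, and Gaussian noise precedes the non-linearity. Apart from moment bounds on the signal and the beliefs, the prior and the channel are arbitrary. They need not factorize or be log-concave, and the signal-to-noise ratio is unrestricted. We prove that 1) the minimum of the S-AMP free energy equals the negative log-evidence to leading order; 2) the same holds for the EP free energy, once covariances with an eigenvalue of the order of the dimension are excluded; 3) without this exclusion the statement is false: in a sparse linear model with an iid Gaussian matrix, the EP fixed point of largest evidence fits the noise. In cases 1) and 2) the minimizer, with ties broken by a vanishing ridge penalty, is asymptotically the posterior mean. For this last result we add a Gaussian side observation, of any positive strength at which the minimum mean-square error is asymptotically continuous.
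\end{abstract}

\section{Introduction}
Approximate message passing (AMP) \cite{DMM} and generalized AMP (GAMP) \cite{Rangan} are usually analyzed through their iterations. They can also be read as searches for stationary points of a free energy. On a tree, the Gibbs free energy with consistent marginals gives exact inference. Keeping only the consistency of means and variances gives expectation propagation (EP), also known as the adaptive TAP method \cite{Minka,OW,Heskes}. \c{C}akmak, Winther and Fleury \cite{CWF} followed this route for non-linear observation models. They argued by free probability that, for invariant matrices, the cavity variances of EP collapse to two scalars. The resulting scheme is S-AMP; see also \cite{Kab,SAEP,Maillard}.

This derivation leaves two questions open. Does the exactness of the Gibbs free energy survive the passage to moment constraints? And is the S-AMP free energy really the large system limit of the EP free energy? Neither functional is convex, and the Lagrange multipliers depend on the matrix. An answer therefore has to control all beliefs, including those that no iteration visits.

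Rigorous results on such global minima have needed special structure. Fan, Mei and Montanari \cite{FMM} treat $\mathbb Z_2$ synchronization with a strong signal. For linear regression with an iid Gaussian matrix, Celentano, Fan, Lin and Mei \cite{CFLM} construct a Bayes-optimal local minimizer and prove global convexity in some regimes. For the spherical prior, the global formula was proved at high noise in \cite{QS} and at every noise level in \cite{YL,LY}; other spectra, priors and likelihoods are listed as open in \cite{LY}. For invariant matrices, \cite{LFSW} covers the linear model at high temperature, and \cite{ZJVM} matches the fixed points of an algorithm with the replica prediction. The limiting evidence of non-linear models with iid matrices is known \cite{BKMMZ}, but that formula does not describe the minimum of a free energy computed from the data. EP itself is known to be accurate when the dimension is fixed and the data grow \cite{DB}.

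In this work we answer both questions for matrices that are invariant from left and right, under the assumptions of Section~\ref{model}. The S-AMP free energy is exact for all priors and channels (Theorem~\ref{T1}). With a weak side observation and a rule for ties, its minimizer is the posterior mean (Theorem~\ref{T2}). The EP free energy has the same two properties if its covariance may not \emph{condense}, i.e. have an eigenvalue of the order of the dimension. If condensation is allowed, EP can overestimate the evidence by an exponential factor, and its best fixed point can predict almost as badly as the zero vector (Theorem~\ref{T3}). Thus the self-averaging step of \cite{CWF}, introduced to save computation, also removes a real error of EP.

The main step is to show that the maximized S-AMP evidence, integrated over all possible data, is subexponential. In coding terms this bounds a Shtarkov sum \cite{Sht}. We obtain it from an inequality for Haar matrices, which we derive from Gordon's theorem \cite{Gordon} in the exponential form used by Stojnic \cite{Stojnic}. The other bounds use many nearly orthogonal replicas, a device due to Subag \cite{Subag} and to Chen, Panchenko and Subag \cite{CPS}. To reach the EP free energy we average these replicas only over the rotations that preserve a given variance profile.

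\subsubsection*{Notations} We write $(\cdot)^\dagger$ for the transpose, $\circ$ for the entrywise product, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. The Gaussian law is $\Nor(m,\Sigma)$, with density $\Nor(\cdot\,;m,\Sigma)$. For a law $b$ and a measure $\lambda$, $\KL(b\|\lambda)=\E_b\log({\rm d}b/{\rm d}\lambda)$, $\Ent(b)$ is the differential entropy, and $|\lambda|$ is the total mass. For a random vector $\omega$, $\KL(\omega)$ is the divergence of its law from $\Nor(0,\Id)$. The large system limit is $N,K\to\infty$ with $N/K\to\alpha\in(0,\infty)$, and $n\triangleq K+N$. ``Whp'' means with probability tending to one, and $o_P$ refers to convergence in probability. Constants $C$ depend only on the constants of the model. Suprema run over Borel families, so they are universally measurable, and measurability is meant in this sense.

\section{System Model and Review of the Moment Constraints}\label{model}
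A signal $x\in\RR^K$ with prior $p({\rm d}x)$ is observed through
\begin{equation}
z=Ax+\sqrt\tau\,w,\qquad y\sim p(y|z),\qquad \tilde y=\sqrt\delta\,x+\tilde w .
\end{equation}
Here $A\in\RR^{N\times K}$, $x$ and the standard Gaussian vectors $w,\tilde w$ are independent, and $\tau>0$, $\delta\ge0$ are fixed. The channel $p(y|z)$ is any conditional density with respect to a $\sigma$-finite measure ${\rm d}y$ on a standard Borel space. The side observation $\tilde y$ is needed only in Theorem~\ref{T2}; for $\delta=0$ it carries no information. The prior and the channel may change with $n$, and neither has to factorize.

\begin{assumption}\label{A1}
$A=UDV$, where $U$ and $V$ are Haar distributed orthogonal matrices, $D$ is an $N\times K$ diagonal matrix, the three are independent, and $\|D\|\le C$ whp.
\end{assumption}
\begin{assumption}\label{A2}
The variable $K^{-1}\sum_v x_v^4$ has mean at most $C$, and is at most $C$ whp.
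\end{assumption}

Put $s=(x,z)\in\RR^n$. The direction of $z$ is uniform and $|z|^2\le Cn$ whp. So we can fix $B\ge1$ such that whp $s$ lies in
\begin{equation}
\mathcal B\triangleq\Big\{s:\ \sum_v s_v^4\le B^2n\Big\}\subset\{s:\ |s|^2\le Bn\}.
\end{equation}
The posterior of $s$ is $\mu({\rm d}s)=Z^{-1}f_A(s)\nu({\rm d}s)$, where $\nu=\nu_{\rm x}\otimes\nu_{\rm z}$ and
\begin{equation}
f_A(s)\triangleq\Nor(z;Ax,\tau\Id),\quad
\nu_{\rm x}({\rm d}x)\triangleq e^{\sqrt\delta\,\tilde y^\dagger x-\delta|x|^2/2}p({\rm d}x),\quad
\nu_{\rm z}({\rm d}z)\triangleq p(y|z)\,{\rm d}z .
\end{equation}
The evidence $Z$ is the density of $(y,\tilde y)$ given $A$, with respect to ${\rm d}y\otimes\Nor(0,\Id)$.

\subsection{\rm The EP free energy}
A \emph{belief} is a law $b$ on $\RR^n$ with $\E_b|s|^2\le Bn$. We denote its mean by $\hat s=(\hat x,\hat z)$ and its vector of standard deviations by $\sigma$. Let $b_A$ be a second law with the same means and variances, and let $\tilde b=\Nor(\hat s,\diag(\sigma)^2)$. The Gibbs free energy under moment constraints is
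\begin{equation}
\KL(b\|\nu)+\KL(b_A\|\tilde b)-\E_{b_A}\log f_A. \label{gibbs}
\end{equation}
If the prior and the channel factorize, so does the best $b$. Then \eqref{gibbs} is the functional of \cite{CWF}, with the beliefs of the variables set to their stationary Gaussian form and with the Dirac factor replaced by $f_A$. Its stationary points are the fixed points of EP, and its value there is the negative logarithm of the EP evidence \cite{Heskes}.

We minimize over $b_A$ by writing it as the law of $\hat s+\sigma\circ\omega$. With $H(s)\triangleq-|z-Ax|^2/(2\tau)$ and $\kappa\in(0,\infty]$, this gives
\begin{align}
\GE^\kappa(b)&\triangleq\KL(b\|\nu)-\log f_A(\hat s)-\Omega_A^\kappa(\sigma),\\
\Omega_A^\kappa(\sigma)&\triangleq\sup_\omega\big\{\E H(\sigma\circ\omega)-\KL(\omega)\big\}. \label{ons}
\end{align}
The supremum runs over centered $\omega$ with $\E\omega_v^2=1$ for every $v$ and
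\begin{equation}
\|\Cov(\sigma\circ\omega)\|\le\kappa n. \label{cap}
\end{equation}
Gaussian $\omega$ suffice. The usual EP free energy is $\GE^\infty$. A small $\kappa$ excludes condensation.

\subsection{\rm The S-AMP free energy}
In the self-averaging form, only the average variance of $x$ and that of $z$ are matched. Let $\bar\sigma\in\RR^n$ be obtained from $\sigma$ by replacing the entries in each of the two parts by their root mean square. Then
\begin{equation}
\GS(b)\triangleq\KL(b\|\nu)-\log f_A(\hat s)-\Omega(\bar\sigma).
\end{equation}
Here $\Omega(\bar\sigma)$ is the supremum in \eqref{ons} at $\bar\sigma$, taken over all centered $\omega$ with $\E|\omega_{\rm x}|^2=K$ and $\E|\omega_{\rm z}|^2=N$. No condition like \eqref{cap} is imposed. The term $\Omega$ is a function of two scalars, and it depends on $A$ only through $D$.

\begin{remark}
At a stationary point of $\GS$, the $x$-part of the belief is proportional to $\nu_{\rm x}({\rm d}x)\exp(x^\dagger A^\dagger m-\gamma|x-\hat x|^2/2)$ with $m=(\hat z-A\hat x)/\tau$. The scalar $\gamma$ is the R-transform of a multiple of $A^\dagger A$, evaluated at minus the average variance of $x$. Together with the analogous relation for $z$, these are the first-order GAMP equations with self-averaged variances \cite{CWF,Kab,SAEP,Maillard}. Our proofs do not use them.
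\end{remark}

\section{The Minimum of the Gibbs Free Energy}
\subsection{\rm The Evidence}
\begin{theorem}\label{T1}
Under Assumptions~\ref{A1} and \ref{A2}, for every $\tau>0$ and $\delta\ge0$,
\begin{equation}
\inf_b\GS(b)=-\log Z+o_P(n).
\end{equation}
If $\kappa_n\to0$ sufficiently slowly, then also
\begin{equation}
\inf_b\GE^{\kappa_n}(b)=-\log Z+o_P(n).
\end{equation}
\end{theorem}
No uniqueness or stability of a fixed point is assumed. In particular, the theorem covers models with first-order phase transitions.

\subsection{\rm The Estimate}
Let $x^\star\triangleq\E[x|A,y,\tilde y]$ and ${\rm mmse}_n(\delta)\triangleq\E|x-x^\star|^2/n$. We call $\delta$ \emph{right-regular} if
\begin{equation}
\lim_{u\downarrow0}\limsup_{n\to\infty}|{\rm mmse}_n(\delta+u)-{\rm mmse}_n(\delta)|=0,
\end{equation}
and \emph{left-regular} if $\delta>0$ and the same holds with $\delta-u$. The functions ${\rm mmse}_n$ are bounded and monotone, so they converge along a subsequence. Along it, all but countably many $\delta>0$ are regular from both sides.

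Let $\rm G$ stand for either $\GS$ or $\GE^{\kappa_n}$, with $\kappa_n\to0$ sufficiently slowly. An \emph{asymptotic minimizer} is a belief $b$, chosen as a function of $(A,y,\tilde y)$, with ${\rm G}(b)=\inf{\rm G}+o_P(n)$.

\begin{theorem}\label{T2}
Let Assumptions~\ref{A1} and \ref{A2} hold, and let $\tau>0$.

{\rm a)} If $\delta\ge0$ is right-regular, some asymptotic minimizer has $|\hat x-x^\star|^2=o_P(n)$.

{\rm b)} If $\delta>0$ is left-regular, every asymptotic minimizer satisfies
\begin{equation}
\E|\hat x-x^\star|^2\le\E|\hat x|^2-\E|x^\star|^2+o(n). \label{pyth}
\end{equation}

{\rm c)} If both hold and $\eta_n\downarrow0$ sufficiently slowly, every belief that minimizes ${\rm G}(b)+\eta_n|\hat x|^2$ up to an additive constant satisfies $\E|\hat x-x^\star|^2=o(n)$.
\end{theorem}
The side observation breaks symmetries of the model, such as the global sign in phase retrieval.

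\subsection{\rm The Large-System Bounds}
Both theorems rest on three bounds, which are proved in Appendices~\ref{ApKraft} and \ref{ApRep}.
\begin{proposition}\label{P1}
Let Assumptions~\ref{A1} and \ref{A2} hold, and let $\tau>0$.

{\rm a)} Uniformly in the prior, the channel and $D$ with $\|D\|\le C$,
\begin{equation}
\E_{U,V}\int\exp\big(-\inf_b\GS(b)\big)\,\Nor(\tilde y;0,\Id)\,{\rm d}\tilde y\,{\rm d}y\le e^{o(n)}. \label{kraft}
\end{equation}

{\rm b)} For every $\eps>0$ there is $\kappa>0$ such that whp
\begin{equation}
\Omega_A^\kappa(\sigma)\le\Omega(\bar\sigma)+\eps n\quad\text{for all }\sigma\in[0,\infty)^n\text{ with }|\sigma|^2\le Bn. \label{self}
\end{equation}

{\rm c)} For all $\eps,\kappa>0$ there is $C'$ such that whp some belief satisfies
\begin{equation}
\GE^\kappa(b)\le-\log Z+\eps n,\qquad|\hat x-x^\star|^2\le\eps n+C'\|\Cov_\mu(x)\|. \label{ach}
\end{equation}
\end{proposition}

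Suppose that, given $A$, the data are drawn from any density $Q$. Markov's inequality for $e^{-\inf\GS}/Q$ turns \eqref{kraft} into
\begin{equation}
\inf_b\GS(b)\ge-\log Q-o_P(n). \label{markov}
\end{equation}
We take $Q=Z$, and $\kappa$ at most the value in \eqref{self}. Then whp
\begin{equation}
-\log Z-\eps n\le\inf\GS\le\inf\GE^\kappa+\eps n\le-\log Z+2\eps n .
\end{equation}
Since $\GE^\kappa$ is monotone in $\kappa$, letting $\eps$ and $\kappa$ tend slowly to zero proves Theorem~\ref{T1}. Theorem~\ref{T2} is derived in Appendix~\ref{ApEst}.

It also follows that $\Omega_A^{\kappa_n}(\sigma)=\Omega(\bar\sigma)+o_P(n)$ at every asymptotic minimizer of $\GE^{\kappa_n}$. This is the self-averaging property of \cite{CWF} at the level of free energies, for variances that depend on $A$.

\subsubsection*{Example: The zero-mean and iid case, where EP condenses}
Condition \eqref{cap} cannot be dropped, even for the standard model of compressed sensing. Let $A$ have iid $\Nor(0,1/N)$ entries, and let $\delta=0$, $\tau=1/2$ and $p(y|z)=\Nor(y;z,\Id/2)$. Then $y-Ax$ is standard Gaussian.

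\begin{theorem}\label{T3}
For every $\eps>0$ there are $\alpha>0$ and an iid prior on three points $\{0,\pm a\}$ for which this model has $\E|Ax|^2/N\to1$ and $\limsup\E|A(x^\star-x)|^2/N\le\eps$, and the following holds. For every sufficiently large $B$, whp
\begin{equation}
\inf_b\GE^\infty(b)\le-\log Z-\Big(\frac12-\eps\Big)N. \label{fail}
\end{equation}
Moreover, whp the infimum is attained, every minimizer is a fixed point of EP, and every minimizer has $|A(\hat x-x)|^2\ge(1-\eps)N$.
\end{theorem}

The proof in Appendix~\ref{ApEx} shows the mechanism. Under a sparse prior, a belief can fit $y$ with a few columns at a small cost in divergence, but its variances are then large. S-AMP charges for these variances through $\Omega$. EP can place almost all of them along one vector that $A$ nearly annihilates. It pays nothing for having selected the columns so that such a vector exists.

\section{Conclusion}
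For invariant matrices and data that follow the model, matching the means and two average variances is enough to recover the log-evidence to leading order. Matching every variance is equally accurate as long as the covariance does not condense, and it can be wrong otherwise. So when fixed points of EP are ranked by their evidence, the largest eigenvalue of the covariance should be checked as well. Our results concern global minima and do not say that an efficient algorithm finds them. We have not treated $\tau=0$ or mismatched models, and the identification of the minimizer uses $\delta>0$ and a rule for ties.

\appendices
\section{Preliminaries}\label{pre}
Except in Appendices~\ref{ApEst} and \ref{ApEx}, we condition on a matrix $D$ with $\|D\|\le C$. All estimates are uniform in it. We have
\begin{equation}
|H(s)-H(s')|\le C|s-s'|(|s|+|s'|). \label{lip}
\end{equation}
Hence $|\Omega(\bar\sigma)-\Omega(\bar\sigma')|\le C\sqrt n|\bar\sigma-\bar\sigma'|$ for vectors of norm at most $C\sqrt n$.

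We use four standard facts. First, for a finite measure $\lambda$ the Gibbs variational inequality reads
\begin{equation}
\E_b\psi-\KL(b\|\lambda)\le\log\int e^\psi{\rm d}\lambda. \label{dv}
\end{equation}
Second, draw a $k$-tuple from the normalized restriction of $\lambda^{\otimes k}$ to a set $\mathcal T$, and let $b$ be the law of a uniformly chosen member. Superadditivity and convexity of the divergence give \cite{Csiszar}
\begin{equation}
\log\lambda^{\otimes k}(\mathcal T)\le-k\,\KL(b\|\lambda). \label{cs}
\end{equation}
Third, let $\xi$ be centered with a density, and rescale each coordinate to unit variance to get $\omega$. The Gaussian law with matched variances is the closest one, so for every positive $\sigma$
\begin{equation}
\KL(\omega)\le\KL\big({\rm law}(\xi)\,\|\,\Nor(0,\diag(\sigma)^2)\big). \label{stand}
\end{equation}
If $\sigma=\bar\sigma$, the same holds when each of the two parts of $\xi$ is rescaled as a whole. Fourth, the mutual information between a square-integrable vector $\xi$ and $\sqrt u\,\xi+\tilde w$ has derivative in $u$ equal to half the minimum mean-square error \cite{GSV}.

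The next lemma replaces a Haar matrix by two Gaussian fields. For indicators of convex cones it follows from the kinematic and Steiner formulas \cite{ALMT,MT}. We need it without convexity, and prove it in Appendix~\ref{ApHaar}.
\begin{lemma}\label{haar}
Fix $t\in[0,1)$. Let $U$ be a Haar distributed $d\times d$ orthogonal matrix, and let $h,g$ be independent standard Gaussian vectors. Uniformly over bounded functions $\phi\ge0$ of two unit vectors,
\begin{equation}
\E\sup_w\phi(w,Uw)\le e^{o(d)}(1-t)^{d/2}\,\E\sup_{w,w'}\phi(w,w')\,e^{\frac t2[(h^\dagger w)^2+(g^\dagger w')^2]}. \label{KI}
\end{equation}
\end{lemma}

We also need a simple relative of the decompositions in \cite{Eldan}.
\begin{lemma}\label{split}
For $\theta>0$ there is $c(\theta,B)>0$ such that every law on $\mathcal B$ has an event $T$ of probability at least $c(\theta,B)$, given which $\Phi\triangleq(s,s\circ s)$ has covariance of norm at most $\theta n$.
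\end{lemma}
\begin{IEEEproof}
Let $T$ maximize $|\E[\Phi|T]|^2/n+\eta\log\Pr(T)$ up to $\eta$. Since $|\Phi|^2\le Cn$, we have $\Pr(T)\ge e^{-C/\eta}$. For a unit vector $u$, split $T$ by the sign of $X=u^\dagger(\Phi-\E[\Phi|T])$ into parts $T_\pm$ with proportions $p_\pm$. Comparing $T$ with $T_\pm$ and averaging gives
\[
\E[|X|\,|T]^2\le\sum_\pm p_\pm|\E[\Phi|T_\pm]|^2-|\E[\Phi|T]|^2\le(1+\log2)\eta n .
\]
As $|X|\le C\sqrt n$, we get $\E[X^2|T]\le C\sqrt\eta\,n$. Take $\eta$ small.
\end{IEEEproof}

\section{Proof of \eqref{kraft}}\label{ApKraft}
Fix a small $\eta>0$. Let $a\in\{{\rm x},{\rm z}\}$ index the two parts, with $n_{\rm x}=K$ and $n_{\rm z}=N$. We divide the beliefs into a bounded number of classes
\[
q_a\le|\hat s_a|^2/n_a<q_a+\eta^2,\qquad\chi_a-\eta\le|\sigma_a|^2/n_a<\chi_a ,
\]
where $q_a\ge0$ is a multiple of $\eta^2$ and $\chi_a\ge\eta$ is a multiple of $\eta$. Fix a class, and put $\rho_a=q_a+\eta^2+\chi_a$ and $t_a=q_a/\rho_a$. Then $\rho_a/\chi_a\le(1+\eta)/(1-t_a)$.

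Let $\sqrt\chi$ be the vector with entries $\sqrt{\chi_a}$ on part $a$. On the class, $\Omega(\bar\sigma)\le\Omega(\sqrt\chi)+C\sqrt\eta\,n$. Choose $\omega$ that attains $\Omega(\sqrt\chi)$ up to $1$ for the matrix $D$, and let $b_D$ be the law of $(V\hat x,U^\dagger\hat z)+\sqrt\chi\circ\omega$. Then
\[
\log f_A(\hat s)+\Omega(\sqrt\chi)\le1+\E_{b_D}\log f_D+\Ent(b_D)-\sum_a\frac{n_a}2\log(2\pi e\chi_a).
\]
We introduce the measures
\[
\nu_D({\rm d}s)=\Nor(x;0,\rho_{\rm x}\Id)f_D(s)\,{\rm d}s,\qquad\nu_{\rm z}'({\rm d}z)=\Nor(z;0,\rho_{\rm z}\Id)\,\nu_{\rm z}({\rm d}z).
\]
Part $a$ has second moment at most $n_a\rho_a$ under both $b$ and $b_D$. Also, $\KL(b\|\nu)$ is at least the sum of the divergences of the marginals $b_{\rm x},b_{\rm z}$. Therefore
\begin{equation}
-\GS(b)\le-\KL(b_{\rm x}\|\nu_{\rm x})-\KL(b_D\|\nu_D)-\KL(b_{\rm z}\|\nu'_{\rm z})-\sum_a\frac{n_a}2\log(1-t_a)+C\sqrt\eta\,n. \label{three}
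\end{equation}

For a unit vector $w$, let $\phi_{\rm x}(w)$ be the supremum of $e^{-\KL(b'\|\nu_{\rm x})}$ over laws $b'$ with second moment at most $K\rho_{\rm x}$ and mean $cw$, $c\ge\sqrt{Kq_{\rm x}}$. Define $\phi_{\rm z}$ from $\nu'_{\rm z}$ in the same way. Define $\phi_D(w,w')$ from $\nu_D$, with these conditions on both parts. The three functions are bounded by the total masses. The exponential of the first three terms in \eqref{three} is at most
\[
\sup_{w,w'}\phi_{\rm x}(w)\,\phi_D(Vw,U^\dagger w')\,\phi_{\rm z}(w').
\]
We apply Lemma~\ref{haar} to $V$ with $t_{\rm x}$, and then to $U^\dagger$ with $t_{\rm z}$. The powers of $1-t_a$ cancel those in \eqref{three}, and the supremum factorizes. So the expected supremum of $e^{-\GS}$ over the class is at most $e^{C\sqrt\eta n+o(n)}$ times
\begin{equation}
\E\sup_w\phi_{\rm x}e^{\frac{t_{\rm x}}2(h^\dagger w)^2}\cdot
\E\sup_{w,w'}\phi_De^{\frac{t_{\rm x}}2(h^\dagger w)^2+\frac{t_{\rm z}}2(g^\dagger w')^2}\cdot
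\E\sup_{w'}\phi_{\rm z}e^{\frac{t_{\rm z}}2(g^\dagger w')^2}. \label{nodes}
\end{equation}

Consider the first factor. Since $t_{\rm x}<1$, the event $|h|^2>Mn$ contributes at most $|\nu_{\rm x}|$ if $M=M(\eta)$ is large. A law $b'$ admitted in $\phi_{\rm x}(w)$, with mean $\hat x$, satisfies
\[
\frac{t_{\rm x}}2(h^\dagger w)^2\le\frac{(h^\dagger\hat x)^2}{2K\rho_{\rm x}}=\max_{r\in\RR}\Big\{rh^\dagger\hat x-\frac{r^2}2K\rho_{\rm x}\Big\}.
\]
On $|h|^2\le Mn$ the maximizing $r$ is bounded. At a cost $O(1)$ we restrict it to a fixed grid of $O(n)$ points. For each $r$ the expression in braces is at most $\E_{b'}[rh^\dagger x-r^2|x|^2/2]$. By \eqref{dv}, each grid point contributes at most
\[
\E_h\int e^{rh^\dagger x-r^2|x|^2/2}\nu_{\rm x}({\rm d}x)=|\nu_{\rm x}|.
\]
The first factor is thus $O(n)|\nu_{\rm x}|$. In the same way the third is $O(n)|\nu'_{\rm z}|$, and the second, with two grids, is $O(n^2)|\nu_D|$.

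Finally, $|\nu_D|=1$, $\int|\nu'_{\rm z}|\,{\rm d}y=1$ and $\int|\nu_{\rm x}|\Nor(\tilde y;0,\Id)\,{\rm d}\tilde y=1$. We integrate \eqref{nodes}, sum over the classes and let $\eta\to0$. This proves \eqref{kraft}.

\section{Proof of \eqref{self} \& \eqref{ach}}\label{ApRep}
It suffices to obtain errors $C\eps n$. We fix a small $\eps$, then a large integer $k\ge\eps^{-4}$, then a small $\theta$, and let $n\to\infty$ last. Constants $C_\eps$ may depend on $\eps$ but not on $k$.

\subsection{\rm Replicas with a given variance profile}
The \emph{blocks} of a vector in $\RR^n$ are its level sets within the $x$-part and within the $z$-part. A \emph{profile} is a vector $\sigma$ with entries in $\eps\mathbb Z\cap[\eps,1/\eps]$ and $|\sigma|^2\le4Bn$, all of whose blocks have at least $k$ elements. There are at most $e^{C_\eps n}$ profiles.

For an $n\times k$ matrix $\Xi$, let $H(\Xi)$ be the sum of $H$ over its columns, and let $\Xi_I$ consist of its rows in the block $I$. Let $d_\sigma(\Xi)$ be the Frobenius distance from $\Xi$ to
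\[
\mathcal O_\sigma\triangleq\{\Xi:\ \Xi_I^\dagger\Xi_I=|\sigma_I|^2\Id\ \text{ for every block }I\}.
\]
Suppose that the columns of $\Xi$ are independent copies of a centered vector $\xi$ with $\E|\xi|^2\le Cn$, $\|\Cov(\xi)\|\le\theta n$ and ${\rm Var}|\xi_I|^2\le C\theta n^2$ for every block. For Gaussian $\xi$ the last condition follows from the first two. Then
\begin{equation}
\E d_\sigma(\Xi)^2\le2k\sum_I\big((\E|\xi_I|^2)^{1/2}-|\sigma_I|\big)^2+C_\eps k^{3/2}\sqrt\theta\,n. \label{gram}
\end{equation}
Indeed, with $Q_I=\Xi_I^\dagger\Xi_I$, the polar decomposition gives $d_\sigma^2=\sum_I|Q_I^{1/2}-|\sigma_I|\Id|^2$. The matrix $\E Q_I$ is a multiple of $\Id$, so $|Q_I^{1/2}-(\E Q_I)^{1/2}|^2\le\sqrt k\,|Q_I-\E Q_I|$. Each entry of $Q_I$ has variance at most $C\theta n^2$.

Let $\gamma_\sigma=\Nor(0,\diag(\sigma)^2)^{\otimes k}$, and define
\[
\mathcal G_\sigma\triangleq\{d_\sigma\le n^{1/3}\},\qquad W_\sigma\triangleq\int_{\mathcal G_\sigma}e^{H(\Xi)}\gamma_\sigma({\rm d}\Xi).
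\]
By \eqref{gram} with $\theta=O(1/n)$, we have $\gamma_\sigma(\mathcal G_\sigma)\ge1/2$. We claim that for every fixed $\Xi$ with $|\Xi|\le C\sqrt{kn}$,
\begin{equation}
\E_A\big[e^{H(\Xi)}/W_\sigma\big]\le\exp\big(C\sqrt{kn}\,d_\sigma(\Xi)+o(n)\big). \label{orbit}
\end{equation}
To see this, consider the orthogonal maps $(O_{\rm x},O_{\rm z})$ that act within the blocks. They preserve $\gamma_\sigma$ and $\mathcal G_\sigma$, and act transitively on $\mathcal O_\sigma$. By \eqref{lip}, $W_\sigma=e^{o(n)}\bar W$, where $\bar W$ is the average of $e^H$ over $\mathcal O_\sigma$. Rotating $\Xi$ amounts to replacing $A$ by $O_{\rm z}^\dagger AO_{\rm x}$, which changes neither $\bar W$ nor the law of $A$. So $\E_A[e^{H(\Xi)}/\bar W]$ is constant on $\mathcal O_\sigma$, and its average is $1$. Now \eqref{lip} gives \eqref{orbit}.

\subsection{\rm The bound \eqref{self}}
First let $\sigma$ be a profile with $\sigma=\bar\sigma$. Then $W_\sigma$ depends only on $D$. Apply \eqref{cs} to $\lambda=e^H\Nor(0,\diag(\sigma)^2)$ and $\mathcal G_\sigma$. The resulting law is centered, and its two average variances differ from those of $\sigma$ by $o(1)$. By \eqref{stand} and \eqref{lip}, $\log W_\sigma\le k\Omega(\sigma)+o(n)$. With \eqref{orbit} we obtain
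\begin{equation}
\E_Ae^{H(\Xi)}\le e^{k\Omega(\sigma)+o(n)},\qquad\Xi\in\mathcal O_\sigma. \label{sph}
\end{equation}

Now take an $\eps\sqrt n$-net of $\{\sigma\ge0:|\sigma|^2\le Bn\}$ with $e^{C_\eps n}$ points. For each net point $\sigma'$, choose a profile $\sigma''$ that is constant on each part and within $\eps\sqrt n$ of $\bar\sigma'$. Let $\Pi$ be a nearest-point map onto $\mathcal O_{\sigma''}$. By \eqref{sph}, Markov's inequality and a union bound, whp every net point satisfies
\begin{equation}
\log\E_\Gamma\exp H\big(\Pi(\diag(\sigma')\Gamma)\big)\le k\Omega(\sigma'')+C_\eps n, \label{net}
\end{equation}
where $\Gamma$ is a standard Gaussian $n\times k$ matrix.

Given $\sigma$, take the nearest $\sigma'$ and a Gaussian $\omega$ admitted in $\Omega_A^\kappa(\sigma)$. Let the columns of $X$ be $k$ independent copies of $\omega$. By \eqref{gram} with $\theta=\kappa$ small, $\E d_{\sigma''}(\diag(\sigma)X)^2\le C\eps^2kn$. Moreover, $\E|\diag(\sigma-\sigma')X|^2\le\eps^2kn$. So $\Pi(\diag(\sigma')X)$ is within $C\eps\sqrt{kn}$ of $\diag(\sigma)X$ in root mean square. By \eqref{dv}, \eqref{lip} and \eqref{net},
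\[
k\,\E H(\sigma\circ\omega)-k\,\KL(\omega)\le k\Omega(\bar\sigma)+C\eps kn+C_\eps n.
\]
For large $k$ this is \eqref{self}.

\subsection{\rm The bound \eqref{ach}}
Let ${\rm rms}(\Xi)\in\RR^n$ be the vector of root mean squares of the rows of $\Xi$. Let $c$ range over an $\eps\sqrt n$-net of the ball $|c|^2\le Bn$, with $e^{C_\eps n}$ points. For a profile $\sigma$, let $\mathcal T(c,\sigma)$ be the set of $n\times k$ matrices $S$ with columns in $\mathcal B$ for which $\Xi=S-c\mathbf 1^\dagger$ satisfies
\begin{equation}
|\Xi\mathbf 1|/k\le C_0\eps\sqrt n,\qquad|{\rm rms}(\Xi)-\sigma|\le C_0\eps\sqrt n,\qquad d_\sigma(\Xi)/\sqrt k\le C_0\eps\sqrt n. \label{cell}
\end{equation}
Here $\mathbf 1$ is the all-ones vector and $C_0$ is a large constant of the model.

\emph{Step 1: the posterior charges one of these sets.} Since $\E\mu(\mathcal B)\to1$, whp $\mu(\mathcal B)\ge1/2$. Lemma~\ref{split} gives $T\subset\mathcal B$ with $\mu(T)\ge c(\theta,B)/2$. Let $\mu'=\mu(\cdot|T)$ have mean $s'$ and standard deviations $\sigma'$. Choose $c$ within $\eps\sqrt n$ of $s'$. Since $\sum_v\sigma_v'^4\le B^2n$, some profile $\sigma$ is within $C\eps\sqrt n$ of $\sigma'$: truncate, round, and move the boundedly many entries that lie in small blocks.

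Let $\xi=s-s'$ under $\mu'$, and let $\Xi'$ consist of $k$ independent copies of $\xi$. Then $\E|\Xi'\mathbf 1/k|^2\le Bn/k$ and
\[
\E|{\rm rms}(\Xi')-\sigma'|^2\le\sum_v(\E\xi_v^4/k)^{1/2}\le Cn/\sqrt k .
\]
Each $|\xi_I|^2$ is an affine function of $\Phi$ with coefficient vector of norm at most $C\sqrt n$, so \eqref{gram} applies. For small $\theta$, the three left sides in \eqref{cell} thus have mean square at most $C\eps^2n$ under $\mu'^{\otimes k}$. By Markov's inequality,
\begin{equation}
\mu^{\otimes k}(\mathcal T(c,\sigma))\ge\mu(T)^k/2\ge e^{-o(n)}. \label{mass}
\end{equation}

\emph{Step 2: a first moment bound.} Fix $(y,\tilde y)$ and $L>0$. By \eqref{orbit}, Markov's inequality and a union bound, outside a set of matrices $A$ of probability $e^{-Ln}$, every set $\mathcal T=\mathcal T(c,\sigma)$ satisfies
\begin{equation}
\int_{\mathcal T}e^{H(S-c\mathbf 1^\dagger)}\nu^{\otimes k}({\rm d}S)\le e^{C\eps kn+(C_\eps+L)n}\,W_\sigma\,\nu^{\otimes k}(\mathcal T). \label{first}
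\end{equation}
In the model the data depend on $A$, but only through $f_A\le e^{Cn}$, and the ball $|z|^2\le Bn$ has volume at most $e^{Cn}$. So the probability that $s\in\mathcal B$ and \eqref{first} fails is at most $e^{(C-L)n}$. We take $L=C+1$. By the first condition in \eqref{cell}, $H(S)\le kH(c)+H(S-c\mathbf 1^\dagger)+C\eps kn$. For the set in \eqref{mass} we get
\begin{equation}
k\log Z\le k\log f_A(c)+\log\nu^{\otimes k}(\mathcal T)+\log W_\sigma+C\eps kn+C_\eps n. \label{sum}
\end{equation}

\emph{Step 3: the belief $b$.} Apply \eqref{cs} to $\mathcal T$ and the restriction of $\nu$ to $\mathcal B$, which is almost surely finite. This gives a belief with $\log\nu^{\otimes k}(\mathcal T)\le-k\KL(b\|\nu)$. By \eqref{cell} and Minkowski's inequality, its mean $\hat s$ and its standard deviations $\sigma_b$ are within $C\eps\sqrt n$ of $c$ and $\sigma$.

\emph{Step 4: the belief $b_A$.} Let $\mathcal F_\sigma=\{|{\rm rms}(\Xi)-\sigma|\le\eps\sqrt n\}$. Under $\gamma_\sigma$, the variable $|{\rm rms}(\Xi)-\sigma|$ has mean at most $C\sqrt{n/k}$. It is Lipschitz with constant $1/(\eps\sqrt k)$ in the underlying standard Gaussian matrix. Gaussian concentration gives $\gamma_\sigma(\mathcal F_\sigma^c)\le e^{-\eps^4kn/8}$. By \eqref{orbit}, the expected fraction of $W_\sigma$ that comes from $\mathcal F_\sigma^c$ is at most $e^{-\eps^4kn/8+o(n)}$. For large $k$, a union bound shows that whp $\mathcal G_\sigma\cap\mathcal F_\sigma$ carries at least half of $W_\sigma$, for all profiles at once.

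Apply \eqref{cs} to this set and $\lambda=e^H\Nor(0,\diag(\sigma)^2)$. We obtain a centered vector $\xi$ whose standard deviations are within $\eps\sqrt n$ of $\sigma$. Since $\|\Xi\|\le C\sqrt n$ on $\mathcal G_\sigma$, we have $\|\Cov(\xi)\|\le Cn/k$. Rescale $\xi$ to $\omega$ with unit variances. Then $\E|\sigma_b\circ\omega-\xi|^2\le C\eps^2n$. In particular $\|\Cov(\sigma_b\circ\omega)\|\le C\eps^2n$, which is at most $\kappa n$ for small $\eps$. By \eqref{stand} and \eqref{lip},
\[
\log W_\sigma\le\log2+k\Omega_A^\kappa(\sigma_b)+C\eps kn .
\]

Inserting Steps 3 and 4 into \eqref{sum} gives $\GE^\kappa(b)\le-\log Z+C\eps n$ for large $k$. Finally, $\hat x$ is within $C\eps\sqrt n$ of $\E_\mu[x|T]$, and $|\E_\mu[x|T]-x^\star|^2\le\|\Cov_\mu(x)\|/\mu(T)$ by the Cauchy--Schwarz inequality. This proves \eqref{ach}.

\section{Proof of Theorem~\ref{T2}}\label{ApEst}
a) Raising $\delta$ to $\delta+u$ amounts to adding an independent observation of strength $u$. Let $\lambda=\|\Cov_\mu(x)\|$. The best linear correction along the top eigenvector lowers the squared error by $u\lambda^2/(1+u\lambda)\ge\lambda-1/u$. Hence
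\[
\E\lambda\le1/u+n\big({\rm mmse}_n(\delta)-{\rm mmse}_n(\delta+u)\big).
\]
By right-regularity, $\E\lambda=o(n)$. The claim follows from \eqref{ach}, \eqref{self} and Theorem~\ref{T1}, with $\eps$ and $\kappa$ tending slowly to zero.

b) By \eqref{self} and Theorem~\ref{T1}, an asymptotic minimizer of either functional has $\GS(b)\le-\log Z+o_P(n)$. For $0<u<\sqrt\delta$, put $\tilde y'=\tilde y-ux$. The data $(y,\tilde y')$ follow the model with $\delta'=(\sqrt\delta-u)^2$; let $Z'$ be their evidence. We insert them into $\GS$ but keep the parameter $\delta$. This raises $\GS(b)$ by exactly $u\sqrt\delta\,x^\dagger\hat x$. So \eqref{markov} with $Q=Z'$ gives
\begin{equation}
u\sqrt\delta\,x^\dagger\hat x\ge\log Z-\log Z'-o_P(n). \label{overlap}
\end{equation}
Let $Z^0$ and $\mu^0$ be the evidence and the posterior without side observation. Then
\[
\E_{\mu^0}\big[\sqrt\delta\,\tilde y^\dagger x-\delta|x|^2/2\big]\le\log(Z/Z^0)\le|\tilde y|^2/2,
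\]
and likewise for $Z'$. By Assumption~\ref{A2}, $x^\dagger\hat x/n$ and $\log(Z/Z')/n$ are bounded in $L^2$, so we may take expectations in \eqref{overlap}. Now $\E\log(Z/Z^0)=\delta\E|x|^2/2-I(x;\tilde y|A,y)$. The derivative formula of Appendix~\ref{pre} and the monotonicity of ${\rm mmse}_n$ give
\[
\E\log(Z/Z')\ge\frac{\delta-\delta'}2\big(\E|x|^2-n\,{\rm mmse}_n(\delta')\big).
\]
We let $n\to\infty$ and then $u\to0$. By left-regularity, $\E x^\dagger\hat x\ge\E|x^\star|^2-o(n)$. Since $\hat x$ is a function of the data, $\E x^\dagger\hat x=\E x^{\star\dagger}\hat x$. Expanding the square gives \eqref{pyth}.

c) The penalty is at most $\eta_nBn$, so the belief is an asymptotic minimizer. Comparison with the belief of a) gives $|\hat x|^2\le|x^\star|^2+o_P(n)$ if $\eta_n$ decreases slowly enough. Since $|\hat x|^2\le Bn$, also $\E|\hat x|^2\le\E|x^\star|^2+o(n)$. Now \eqref{pyth} gives the claim.

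\section{Proof of Theorem~\ref{T3}}\label{ApEx}
\subsection{\rm Reduction to the signal}
Write $p$ for the prior of one coordinate. For given moments, the best $b$ is a product law with Gaussian $z$-part. The log-likelihood is quadratic and separable, so it has the same mean under $b$ and $b_A$. By the chain rule and \eqref{dv}, the best conditional law of $z$ given $x$ under $b_A$ is $\Nor((y+Ax)/2,\Id/4)$. The best $x$-part of $b_A$ is Gaussian, with covariance $\Sigma=\diag(\sigma_{\rm x})R\,\diag(\sigma_{\rm x})$ for a correlation matrix $R$. So $\inf\GE^\infty$ equals $\frac N2\log2\pi$ plus the infimum of
\begin{equation}
F\triangleq\sum_{v\le K}\KL(b_v\|p)-\frac12\log\det R+\frac12|y-A\hat x|^2+\frac12{\rm tr}(A\Sigma A^\dagger). \label{red}
\end{equation}
All four terms are non-negative. The prior is bounded, so for large $B$ the bound on second moments is whp inactive.

The function $F$ is lower semicontinuous on a compact set and attains its minimum. At a minimizer $R$ is invertible. If $\sigma_v=0$, row $v$ of $R$ enters only the determinant, so it vanishes off the diagonal. Suppose that some $b_v$ misses one of the three points. Moving a mass $u$ there then changes $\hat x$ and $\Sigma$ by $O(u)$, and changes $F$ by $u\log u+O(u)<0$. Thus every minimizer is an interior point. It is therefore stationary, i.e. a fixed point of EP.

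\subsection{\rm The prior}
Fix a small $\eta$ and then a large integer $M$. Let $\beta$ be the expected maximum of the absolute values of $M$ independent standard Gaussians, so that $\beta^2/\log M\to2$. Put
\[
\alpha=\frac{\eta\beta^2}{20M},\qquad a=\frac\beta{\sqrt\eta},\qquad\rho=\frac\alpha{a^2}=\frac{\eta^2}{20M},\qquad p(\pm a)=\frac\rho2,\quad p(0)=1-\rho .
\]
Then $\E|Ax|^2/N\to1$. We take $M$ so large that $\log(2e/\rho)\le\beta^2$ and $\log(1/\eta)\le\eta^2\beta^2$. The derivative formula of Appendix~\ref{pre}, applied to $Ax$, gives
\[
\tfrac12\E|A(x^\star-x)|^2\le I(x;y|A)\le K\rho\log(2e/\rho)\le(\eta+o(1))N .
\]
The ratio $Z/\Nor(y;Ax,\Id)$ has mean one, so
\begin{equation}
\log Z\le-\frac N2\log2\pi-\frac N2+o_P(N). \label{true}
\end{equation}

\subsection{\rm A condensed belief}
We approximate $y/2$ greedily, as in sparse regression codes \cite{VST}. Put $m=\eta\beta/2$ and $L=\lceil5N/(\eta\beta^2)\rceil$. Given $x$, the columns of $A$ outside its support are independent of $y$. Whp they contain $2L$ disjoint groups of $M$ columns. Also whp $|y|\le2\sqrt N$, and all columns have squared norm at most $2$.

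Start with $r_0=y/2$. In step $l\le L$, choose the column of group $l$, with a sign, that has the largest inner product with $r_{l-1}$. Subtract $m$ times this signed column to get $r_l$. The inner product equals $\zeta_l|r_{l-1}|/\sqrt N$, where the $\zeta_l$ are iid with mean $\beta$. As long as $|r_{l-1}|>\eta\sqrt N$,
\[
|r_l|\le|r_{l-1}|-\frac{m\zeta_l}{\sqrt N}+\frac{m^2}{\eta\sqrt N}=|r_{l-1}|-\frac m{\sqrt N}\Big(\zeta_l-\frac\beta2\Big).
\]
Over $L$ steps these decrements add up to $(5/4+o_P(1))\sqrt N>|r_0|$. So whp some $|r_l|$ is at most $\eta\sqrt N$, and we stop there. We repeat the procedure with the other $L$ groups. This gives vectors $x_1,x_2$ with disjoint supports of size at most $L$, with non-zero entries $\pm m$, and with $|Ax_i-y/2|\le\eta\sqrt N$.

Let $\hat x=x_1+x_2$. On its support, let $b_v$ put mass $m/a$ on $a\,{\rm sign}(\hat x_v)$ and the rest on $0$. Its variance is $\sigma_0^2\le am$. Elsewhere let $b_v$ be the point mass at $0$. Let $P$ be the projection onto the support, and set
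\[
\xi=\frac{\sigma_0}m(x_1-x_2),\qquad\Sigma=(1-\eta)\xi\xi^\dagger+\eta\sigma_0^2P .
\]
This matrix has the required diagonal. Its correlation matrix, extended by the identity off the support, has all eigenvalues at least $\eta$. The terms of \eqref{red} satisfy
\begin{align*}
\sum_v\KL(b_v\|p)&\le2L\frac ma\log\frac2\rho+2K\rho, &-\frac12\log\det R&\le L\log\frac1\eta,\\
|y-A\hat x|^2&\le4\eta^2N, &{\rm tr}(A\Sigma A^\dagger)&\le\frac am\,4\eta^2N+4\eta\,am\,L .
\end{align*}
Each bound is at most an absolute constant times $\sqrt\eta\,N$. Hence $\min F\le C_1\sqrt\eta\,N$ with $C_1$ absolute, and \eqref{true} gives \eqref{fail} for small $\eta$. Every minimizer has $|y-A\hat x|^2\le2C_1\sqrt\eta\,N$, while $|y-Ax|^2=N+o_P(N)$. The triangle inequality gives the last claim.

\section{Proof of Lemma~\ref{haar}}\label{ApHaar}
\subsection{\rm Gaussian matrices}
Gordon's theorem \cite{Gordon} states the following. Let $X_{ij}$ and $Y_{ij}$ be finite centered Gaussian arrays with equal variances. Suppose that $\E X_{ij}X_{i'j'}-\E Y_{ij}Y_{i'j'}$ is non-positive for $i=i'$ and non-negative for $i\ne i'$. Then, for all constants $c_{ij}$, $\min_i\max_j(X_{ij}-c_{ij})$ is stochastically at least as large as $\min_i\max_j(Y_{ij}-c_{ij})$.

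Let $\Gamma\in\RR^{l\times m}$, $g\in\RR^l$, $h\in\RR^m$ and $g_0\in\RR$ be independent and standard Gaussian. Consider a family of unit vectors $x_i\in\RR^m$, vectors $u_i\in\RR^l$ and weights $\phi_i>0$. For unit vectors $\xi$, we compare $\xi^\dagger\Gamma x_i+g_0$ with $g^\dagger\xi-h^\dagger x_i$. The difference of the covariances is $(1-x_i^\dagger x_{i'})(1-\xi^\dagger\xi')$, so the theorem applies. We subtract the constants $\xi^\dagger u_i+r^{-1}\log\phi_i$ and apply the decreasing function $c\mapsto e^{-rc}$, $r>0$. After approximation by finite sets, this gives
\begin{equation}
\E\sup_i\phi_ie^{-r|\Gamma x_i-u_i|}\le e^{-r^2/2}\,\E\sup_i\phi_ie^{-r|g-u_i|+rh^\dagger x_i}. \label{gordon}
\end{equation}
We need a version with Gaussian kernels.

\begin{lemma}\label{gauss}
Fix $\chi,\eta,L>0$. Uniformly over $l\le m$ and over families with $\phi_i\le1$,
\[
\E\sup_i\phi_i\,e^{-\frac{|u_i-\Gamma x_i|^2}{2\eta}}\le e^{o(m)}\,\E\sup_i\phi_i\exp\Big(\frac{(h^\dagger x_i)^2}{2(1+\chi)}-\frac{|u_i-g|^2}{2(\chi+\eta)}\Big)+e^{-Lm}.
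\]
\end{lemma}
\begin{IEEEproof}
Fix a large integer $J$. For $j\le J$, let $\Gamma_j,g_j,h_j$ be independent with $\Nor(0,1/J)$ entries, and write $\Gamma=\sum_j\Gamma_j$, $g=\sum_jg_j$. We shall choose deterministic $r_j>0$ one after the other. Put $c_j=\eta+j\chi/J$ and
\begin{gather*}
a_i^j=\sum_{p\le j}\Big(r_ph_p^\dagger x_i-\frac{(1+\chi)r_p^2}{2J}\Big),\qquad
d_i^j=u_i-\sum_{p\le j}g_p-\sum_{p>j}\Gamma_px_i,\\
T_j=\E\sup_i\phi_i\exp\Big(a_i^j-\frac{|d_i^j|^2}{2c_j}\Big).
\end{gather*}
We can write $\sum_{p\le j}r_ph_p=Rh$, with $R^2=\sum_{p\le j}r_p^2/J$ and $h$ standard. Hence
\begin{equation}
a_i^j\le\frac{(h^\dagger x_i)^2}{2(1+\chi)},\qquad\E\sup_ie^{a_i^j}\le(1+1/\chi)^{m/2}. \label{field}
\end{equation}
So $T_0$ is the left side of the claim, and $T_J$ is at most the expectation on the right.

We bound $T_{j-1}$ by $T_j$. Let $M$ be large, depending only on $\chi,\eta,L$. We discard the event $\|\Gamma_j\|>M\sqrt{m/J}$ and the indices with $|d_i^{j-1}|>M\sqrt m$. By \eqref{field}, this costs at most $e^{-(L+2)m}$. For some integer $q\le M\sqrt m$, the indices with $q\le|d_i^{j-1}|<q+1$ carry at least a fraction $1/(M\sqrt m+1)$ of the remaining expectation. Put
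\[
c=c_{j-1},\qquad\bar r=q/c,\qquad r=r_j=\bar r+2M\sqrt{m/J}/\eta .
\]
Condition on everything except $\Gamma_j,g_j,h_j$. This fixes $e_i=d_i^{j-1}+\Gamma_jx_i$. Consider the pairs $(i,v)$ with $|v|\le M\sqrt{m/J}$ and $|e_i-v|\le q+1$, with weights $\phi_i\exp(a_i^{j-1}-q^2/2c)$. They include $(i,\Gamma_jx_i)$ for every retained index. We apply \eqref{gordon}, scaled to $\Gamma_j$, to this family. The retained expectation is at most
\begin{equation}
\E\sup_{i,v}\phi_i\exp\Big(a_i^j+\frac{\chi r^2}{2J}-\frac{q^2}{2c}-r\Delta\Big),\qquad\Delta=|g_j-v|. \label{step}
\end{equation}
For large $J$ we have $\chi r^2/2J\le m$. So discarding $|g_j|>M\sqrt{m/J}$ again costs at most $e^{-(L+2)m}$. Afterwards $\Delta\le\eta(r-\bar r)$. Moreover, $|d_i^j|\le q+1+\Delta$, and
\[
\frac{(q+1+\Delta)^2}{2c_j}=\frac{q^2}{2c}+\bar r(1+\Delta)-\frac{\chi\bar r^2}{2J}+\frac{(1+\Delta-\chi\bar r/J)^2}{2c_j}.
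\]
Thus the exponent in \eqref{step} exceeds $a_i^j-|d_i^j|^2/2c_j$ by at most
\[
\frac{\chi(r^2-\bar r^2)}{2J}+\bar r+\frac{(1-\chi\bar r/J)^2}\eta+\Big[\frac{\Delta^2}\eta-(r-\bar r)\Delta\Big].
\]
The bracket is non-positive. The rest is at most $C'(mJ^{-3/2}+\sqrt m)$, with $C'$ independent of $J$. After $J$ steps,
\[
T_0\le e^{C'm/\sqrt J+o(m)}\big(T_J+2Je^{-(L+2)m}\big).
\]
Since $J$ can be arbitrarily large, the lemma follows.
\end{IEEEproof}

\subsection{\rm Haar matrices}
The case $t=0$ is trivial. Let $t>0$ and $\chi=(1-t)/t$. Here $C$ depends only on $t$. We normalize $\sup\phi=1$, and rescale $w$ and $w'$ to have squared norm $d$. Write $U=F^\dagger E$, with independent Haar matrices $E,F$ whose rows are numbered $0,\dots,d-1$. Then $w'=Uw$ means $Ew=Fw'$. We remove these constraints group by group, and row $0$ will become the direction of the Gaussian field.

Fix a small $\eta$ and put $l=\lfloor\eta^3d\rfloor$. Let $m$ run through $m_0,m_0+l,\dots,d-1$, where $\eta d\le m_0\le2\eta d$. Call $(w,w')$ \emph{$m$-matched} if $Ew$ and $Fw'$ agree in the coordinates beyond $m$, and each consecutive group of $l$ of these coordinates has squared norm within $d^{2/3}$ of $l$. Put
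\[
P=\sum_{j=1}^m(Ew)_j^2,\qquad P'=\sum_{j=1}^m(Fw')_j^2,\qquad k_m(P)=\Big(1+\frac P{m\chi}\Big)^{-m/2},
\]
and define
\[
T_m=\E\sup_{m\text{-matched}}\phi(w,w')\,k_m(P)\,k_m(P').
\]
For $m$-matched pairs and large $d$, we have $P,P'\le2m$.

\emph{The two ends.} The matrix $E$ is independent of $U$. Given $U$ and $w$, the pair $(w,Uw)$ is therefore $m_0$-matched with probability at least $1/2$. So
\begin{equation}
\E\sup_w\phi(w,Uw)\le2e^{C\eta d}\,T_{m_0}. \label{start}
\end{equation}
Let $e_0$ be row $0$ of $E$. For $m=d-1$ we have $P=d-(e_0^\dagger w)^2$, and
\[
k_{d-1}(P)\le C(1-t)^{d/2}\big(1-t(e_0^\dagger w)^2/d\big)^{-d/2}.
\]
The last factor is the mean of $\exp(t(h^\dagger w)^2/2d)$ given $h/|h|=e_0$. The same holds for $P'$. Hence $T_{d-1}$ is at most $C(1-t)^d$ times the expectation on the right of \eqref{KI}.

\emph{One step.} We claim that for every $L$ and all large $d$,
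\begin{equation}
T_{m-l}\le e^{C\eta l}(1-t)^{-l/2}\,T_m+e^{-Ld}. \label{rec}
\end{equation}
Condition on row $0$ and on the rows beyond $m$, in both matrices. This fixes the $m$-matched pairs, the numbers $P,P'$, and the projections $w_\perp,w'_\perp$ onto the spans of rows $1,\dots,m$. We identify these spans with $\RR^m$. Rows $m-l+1,\dots,m$ form independent uniformly distributed $l\times m$ matrices $E',F'$ with orthonormal rows. An $m$-matched pair is $(m-l)$-matched exactly when
\[
E'w_\perp=u=F'w'_\perp\quad\text{for some $u$ with }\big||u|^2-l\big|\le d^{2/3}.
\]
This forces $l/2\le P,P'\le2m$. We split the pairs into a bounded number of classes
\[
s^2\le P/m\le(1+\eta)s^2,\qquad s'^2\le P'/m\le(1+\eta)s'^2,
\]
where $s^2$ and $s'^2$ are integer powers of $1+\eta$. Since $l/m\le\eta^2$, the mean value theorem in $(m,P)$ gives, on a class,
\begin{equation}
k_{m-l}(P-|u|^2)\le k_m(P)\,e^{l\psi(s)/2+C\eta l},\qquad
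\psi(s)\triangleq\log\frac{s^2+\chi}\chi+\frac{1-s^2}{s^2+\chi}, \label{psi}
\end{equation}
and likewise for $P'$. We set these two exponential factors aside, so that the remaining weights are at most $1$.

A standard Gaussian $l\times m$ matrix can be written as $\Gamma=(\Gamma\Gamma^\dagger)^{1/2}E'$, with independent factors. With probability at least $1/2$, $\|(\Gamma\Gamma^\dagger/m)^{1/2}-\Id\|\le2\eta$. On this event, $E'w_\perp=u$ implies $|u-s\Gamma x|\le3\eta|u|$, where $x=w_\perp/\sqrt P$. At the cost of a factor $e^{C\eta l}$, we may thus replace the constraint $E'w_\perp=u$ by the weight $\exp(-|u-s\Gamma x|^2/2\eta)$.

We apply Lemma~\ref{gauss} with index $i=(w,w',u)$ and with $u/s$, $\chi/s^2$, $\eta/s^2$ in place of $u_i,\chi,\eta$. Note that $s^2/(s^2+\chi)\le P/(P+m\chi)$. Up to a factor $e^{o(d)}$ and an additive error of arbitrarily small exponential order, the weight is replaced by
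\[
\exp\Big(\frac{c|h|^2}2-\frac{|u-sg|^2}{2\chi'}\Big),\qquad
c=\frac{(e^\dagger w)^2}{P+m\chi},\quad e=\frac h{|h|},\quad\chi'=\chi+\eta .
\]
Here $c\le2/(2+\chi)$, and $|h|$ is independent of $e$. We round $c$ up to a multiple of $1/m$ and integrate over $|h|$ separately for each value. At the cost of a factor $Cm$, this replaces $e^{c|h|^2/2}$ by $(1-c)^{-m/2}$. Moreover,
\[
k_m(P)(1-c)^{-m/2}=k_m\big(P-(e^\dagger w)^2\big)\le1 .
\]
So we can treat $F'$ in the same way, with new vectors $e'$ and $g'$.

Now $u$ appears only in a factor that does not involve $(w,w')$. We claim that
\begin{equation}
\E\sup_u\exp\Big(-\frac{|u-sg|^2+|u-s'g'|^2}{2\chi'}\Big)\le e^{C\eta l}(1-t)^{-l/2}e^{-l(\psi(s)+\psi(s'))/2}. \label{mid}
\end{equation}
For $\zeta\in\RR^l$, put
\[
\Psi(\zeta)=\frac{|\zeta|^2}{2(s^2+\chi')}-\frac{|\zeta-sg|^2}{2\chi'}+\frac l2\log\frac{s^2+\chi'}{\chi'},
\]
and define $\Psi'$ with $s',g'$. Then $\E_{g,g'}e^{\Psi+\Psi'}=1$ for every $\zeta$. Under $b=\Nor(u,\chi'\Id)$, the mean of $\Psi$ is $l\psi(s)/2-|u-sg|^2/2\chi'+O(\eta l)$. For $\lambda=\Nor(0,(1+\chi')\Id)$, we have $\KL(b\|\lambda)=-\frac l2\log(1-t)+O(\eta l)$. So \eqref{dv}, applied to $\Psi+\Psi'$, proves \eqref{mid}. The terms $\psi$ cancel those set aside in \eqref{psi}.

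It remains to bound
\begin{equation}
\E\sup_{m\text{-matched}}\phi(w,w')\,k_m\big(P-(e^\dagger w)^2\big)\,k_m\big(P'-(e'^\dagger w')^2\big). \label{merge}
\end{equation}
Let $\Pi$ project onto the span of rows $0,\dots,m$ of $E$, so that $P=|\Pi w|^2-(e_0^\dagger w)^2$. Given the rows beyond $m$, $(e_0,e)$ is a uniform orthonormal pair in this span. So each of the vectors
\[
e_\vartheta=e_0\cos\vartheta+e\sin\vartheta,\qquad\vartheta\in\{\pi j/d:\ 1\le j\le d\},
\]
has the same conditional law as $e_0$. For every $w$, one of them satisfies $(e_\vartheta^\dagger w)^2\ge(e_0^\dagger w)^2+(e^\dagger w)^2-1$. The derivative of $\log k_m$ is at most $1/(2\chi)$ in absolute value. Summing over the angles for both matrices shows that \eqref{merge} is at most $Cd^2T_m$. This proves \eqref{rec}.

\emph{Iteration.} We iterate \eqref{rec}, and use \eqref{start} and the bound on $T_{d-1}$. This gives \eqref{KI} with $e^{C\eta d}$ in place of $e^{o(d)}$, and with an additive error $e^{(C-L)d}$. Since $\sup\phi=1$, the expectation on the right of \eqref{KI} is at least $1$. So the additive error is absorbed for large $L$. Letting $\eta\to0$ proves Lemma~\ref{haar}.

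\end{document}
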